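# ABNORMAL OPTIMAL MEASURE CONTROLS FOR THE TWO-DIMENSIONAL STATIONARY BOUSSINESQ SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that regularity of the optimal state cannot be dropped from the first-order optimality conditions for measure-valued control of the planar stationary Boussinesq system. Suppose that gravity is constant and nonzero, the heat control acts on a compact subset of the domain, and the force control acts on a relatively closed proper subset disjoint from it. For all positive values of the viscosity, conductivity and cost parameters, we construct smooth compactly supported sources and a nonempty open set of desired states for which the problem has a unique global solution, with zero control, and the adjoint equation has no solution. If the thermal region has interior points, a suitable smooth perturbation of the force of size $\varepsilon$ raises the optimal value by an amount of exact order $\sqrt\varepsilon$. The main step is a counterexample to unique continuation for the adjoint system. It also shows that the evolution system linearized at the constructed state is neither approximately controllable nor stabilizable from these regions.

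**Mathematics Subject Classification.** 49K20, 35B60, 93B05.

*Keywords and phrases:* Boussinesq system, Borel measures, abnormal minimizers, unique continuation, constraint qualification.

## 1. Introduction

Optimality conditions for stationary flows are usually derived under the assumption that the linearized state equation is uniquely solvable. One may hope that a large control region makes this assumption unnecessary, since the controls could compensate for a finite-dimensional cokernel. We show that this is false for the Boussinesq system with separate mechanical and thermal controls.

Peralta [15], extending the work of Casas and Kunisch [4] on the Navier–Stokes equation, studied the minimization of

$$J(y,\mathbf q)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|\mu\|_{M(\omega_{\rm f})^2}+\beta\|\vartheta\|_{M(\omega_{\rm t})}\tag{1.1}$$

over the states $y=(u,\theta)$ and Borel measures $\mathbf q=(\mu,\vartheta)\in M(\omega_{\rm f})^2\times M(\omega_{\rm t})$ that satisfy

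$$\begin{cases}-\nu\Delta u+(u\cdot\nabla)u+\nabla P=\theta g+f_d+\mu,\quad \operatorname{div}u=0&\text{in }\Omega,\\ -\kappa\Delta\theta+u\cdot\nabla\theta=h_d+\vartheta&\text{in }\Omega,\\ u=0,\quad\theta=0&\text{on }\Gamma.\end{cases}\tag{1.2}$$

Here $\Omega\subset\mathbb R^2$ is a bounded connected $C^2$-domain with boundary $\Gamma$, and we take $\nu,\kappa,\alpha,\beta>0$. States belong to $V^p\times W_0^{1,q}(\Omega)$ with $p,q\in(4/3,2)$, where $V^p$ is the space of divergence-free fields in $W^{1,p}_0(\Omega)^2$.

A state is *regular* if the linearization $A$ of (1.2) at that state is an isomorphism. By Theorem 3.2 of [15], a local solution with regular state $\bar y$ has an adjoint state $\bar\Phi$ satisfying

$$A^\star\bar\Phi=\bar y-y_d.\tag{1.3}$$

The sparsity result, the second-order conditions and the numerical method of [15] all rest on (1.3). Regularity is verified there when $\nu$ is large relative to the data.

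Throughout the paper we assume the following.

**(H)** *The vector $g$ is constant and nonzero, $\omega_{\rm t}\subset\Omega$ is compact, $\omega_{\rm f}\subsetneq\Omega$ is relatively closed, and $\omega_{\rm f}\cap\omega_{\rm t}=\emptyset$.*

Either region may be empty. Thus (H) covers purely thermal control on all of $\Omega$ except an arbitrarily thin boundary layer. It also covers two regions that fill $\Omega$ up to an arbitrarily thin gap. Under (H), we construct smooth sources $f_d,h_d$ and a corresponding smooth uncontrolled state $\bar y$ with the following properties.

- The kernel of $A^\star$ contains a nonzero pair $(\varphi,\zeta)$ with $\varphi=0$ on $\omega_{\rm f}$ and $\zeta=0$ on $\omega_{\rm t}$ (Thm. 2.7).
- For all $y_d$ in an $L^2$-ball around $\bar y$, the pair $(\bar y,0)$ is the unique global solution of (1.1)–(1.2), but (1.3) is solvable only if $y_d$ lies in a fixed hyperplane (Thm. 4.2).
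- If $\omega_{\rm t}$ has interior points, the optimal value increases at the exact rate $\sqrt\varepsilon$ under a certain smooth perturbation of $f_d$ of size $\varepsilon$ (Thm. 4.3).

The sources are part of the construction. We make no claim for $f_d=0$, nor about controllability of the nonlinear evolution system.

For stationary flows without uniqueness, Abergel and Casas [1] derived optimality conditions in which the multiplier of the cost may vanish. The usual way to exclude this is unique continuation for the adjoint system. That property is known when both equations are observed on a common open set [17]. The temperature alone suffices in the plane if its control region reaches a suitable part of the wall, see Fernández-Cara, Guerrero, Imanuvilov and Puel [7] and the related argument in Appendix C of [12]. Carreño [3] removed this geometric condition for trajectories with zero velocity and asked about moving ones. Null controllability near rest from an arbitrary region is also treated in [10], and nonlinear controllability on the torus in [14]. Our Corollary 2.8 shows that, for the linearized system around forced steady flows, no interior region is sufficient in general.

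The closest negative results known to us are the following. Duprez and Lissy [6] gave a system of two parabolic equations, with freely chosen coupling coefficients, that is not approximately controllable by one control. In a periodic channel, the horizontal mean of the linearized Boussinesq velocity cannot be controlled by heating [13], but this obstruction comes from periodicity. We know of no earlier example in a bounded planar domain with constant gravity.

The proof has two main difficulties. First, the coefficients of the adjoint system must come from a single pair $(u,\theta)$ with $\operatorname{div}u=0$. We regard these coefficients as additional unknowns, in the spirit of the treatment of underdetermined systems in [5, 8], and glue local solutions along the level curves of $\zeta$. Second, failure of unique continuation does not by itself exclude an adjoint state. We also need a simple kernel on which a certain quadratic form does not vanish. For this we use rapidly oscillating perturbations, an idea from Henry's work on generic properties [9].

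Section 2 contains the counterexample to unique continuation. The state is made nondegenerate in Section 3, and the optimal control problem is analyzed in Section 4.

## 2. Analysis of the adjoint equations

### 2.1. Preliminaries

After a rotation and a rescaling of the temperature, we may assume in Sections 2 and 3 that $g=e_2=(0,1)$. We write
$$\nabla^\perp=(-\partial_2,\partial_1),\qquad \operatorname{curl}v=\partial_1v_2-\partial_2v_1,\qquad S(\varphi)=\nabla\varphi+(\nabla\varphi)^T.$$
The inner product and norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $\mathcal X=V^2\times H^1_0(\Omega)$. For smooth compactly supported $(u,\theta)$ with $\operatorname{div}u=0$, the linearized operator $A:\mathcal X\to\mathcal X'$ is
$$A(v,\eta)=\big(-\nu\Delta v+(u\cdot\nabla)v+(v\cdot\nabla)u-\eta g,\ -\kappa\Delta\eta+u\cdot\nabla\eta+v\cdot\nabla\theta\big).$$
It is a compact perturbation of an isomorphism, hence Fredholm of index zero. Since $(\nabla u)^T\varphi+(\nabla\varphi)^Tu$ is a gradient, a pair $(\varphi,\zeta)\in\mathcal X$ lies in $\ker A^\star$ if and only if, for some $\pi$,

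$$\kappa\Delta\zeta+u\cdot\nabla\zeta+\varphi_2=0,\qquad \nu\Delta\varphi+S(\varphi)u+\theta\nabla\zeta=\nabla\pi,\qquad\operatorname{div}\varphi=0.\tag{2.1}$$

Elements of $\ker A$ and $\ker A^\star$ are smooth in $\Omega$. We recall a known unique continuation property, *cf.* [17].

**Lemma 2.1.** *If a smooth solution in $\Omega$ of (2.1), or of the homogeneous linearized equations, vanishes on a nonempty open set, then it vanishes in $\Omega$. No boundary condition is required.*

*Proof.* Taking the curl of the momentum equation and using $\Delta\varphi=\nabla^\perp\operatorname{curl}\varphi$, we see that $Y=(\varphi,\operatorname{curl}\varphi,\zeta)$ satisfies $|\Delta Y|\le C(|Y|+|\nabla Y|)$. The same holds for $(v,\operatorname{curl}v,\eta)$. By Aronszajn's theorem [2], a vector-valued solution of this inequality in a connected open set is zero if it vanishes on a nonempty open subset. □

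Choose a nonempty open set $D\supset\omega_{\rm t}$ with $\bar D\subset\Omega\setminus\omega_{\rm f}$, bounded by finitely many disjoint analytic curves. A regular superlevel set in $\Omega$ of a polynomial approximating a cutoff function will do. Let $s$ be the signed distance to $\partial D$, positive outside $D$, and let $\tau$ be arclength on $\partial D$. For small $s_0>0$ we have $\{s\le s_0\}\subset\Omega\setminus\omega_{\rm f}$, and $(s,\tau)$ are analytic coordinates on $\{|s|\le s_0\}$.

A *configuration* is a tuple $Z=(\psi,\zeta,\Psi,\theta,\sigma,\pi)$ of smooth functions on an open set. We put $\varphi=\nabla^\perp\psi$ and $u=\nabla^\perp\Psi$, and define the *residuals*
$$R_1=\kappa\nabla^\perp\zeta+\psi e_2+\Psi\nabla\zeta-\nabla\sigma,\qquad R_2=\nu\Delta\varphi+S(\varphi)u+\theta\nabla\zeta-\nabla\pi.$$
The configuration is *exact* if $R_1=R_2=0$. In that case (2.1) holds, because its first equation is $\operatorname{curl}R_1=0$.

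Consider a family of functions $\zeta_\lambda$ depending smoothly on a finite-dimensional parameter $\lambda$. We call it *ample* on a set $E$ if the following holds. For every $\lambda$, every $x\in E$ and every homogeneous harmonic polynomial $Y$ of degree $j\in\{1,\dots,6\}$, some directional derivative of $\zeta_\lambda$ with respect to $\lambda$ equals
$$Y(\cdot-x)+O(|\cdot-x|^{j+1}).$$
A family of configurations is ample if its $\zeta$-component is. Combining ample families with independent parameters by a partition of unity gives an ample family.

### 2.2. Solutions on the two sides of the gap

We first extend a solution with $\zeta=0$ across $\partial D$.

**Lemma 2.2.** *If $s_0$ is small enough, then for each compact $E\subset\{0<s<s_0\}$ there is a family of exact configurations on $\{s<s_0\}$, ample on $E$, whose members satisfy*
$$\varphi=(x_2,0),\qquad\zeta=0,\qquad u=(1,x_1)\qquad\text{on }\bar D.\tag{2.2}$$

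*Proof.* Let $u_0=(1,x_1)$, and put
$$\theta=0,\qquad\psi=-\tfrac12x_2^2+\chi,\qquad\Psi=\tfrac12x_1^2-x_2+X.$$
For $\chi=\zeta=X=0$, this is exact with $\sigma=-x_2^3/6$ and $\pi=x_1^2/2+x_2$. In general, the equations $\operatorname{curl}R_1=\operatorname{curl}R_2=0$ read

$$L_1\zeta+\partial_1\chi+\nabla^\perp X\cdot\nabla\zeta=0,\qquad L_2\chi+\operatorname{curl}\big(S(\nabla^\perp\chi)\nabla^\perp X\big)=2\partial_1\partial_2X,\tag{2.3}$$

where $L_1=\kappa\Delta+u_0\cdot\nabla$ and $L_2\chi=\nu\Delta^2\chi+\operatorname{curl}(S(\nabla^\perp\chi)u_0)$.

The coefficients of $L_1$ and $L_2$ are affine functions of $x_1$. Since $x_1\partial_1^j=\partial_1^{j-1}(x_1\partial_1-j+1)$, there are differential operators $\tilde L_1,\tilde L_2$ that commute with $\partial_2$ and satisfy
$$L_1\partial_1^4=\partial_1^3\tilde L_1,\qquad L_2\partial_1^2=\partial_1\tilde L_2.$$
Let the parameter $\lambda$ be a polynomial of degree at most $11$. Put $H=e^{-1/s}\lambda$ for $s>0$ and $H=0$ for $s\le0$, and define
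$$\dot\zeta=\partial_1^4\partial_2H,\qquad\dot\chi=-\partial_1^2\partial_2\tilde L_1H,\qquad X=-\tfrac12\tilde L_2\tilde L_1H.$$
Then
$$L_1\dot\zeta+\partial_1\dot\chi=0,\qquad L_2\dot\chi=2\partial_1\partial_2X.\tag{2.4}$$

With this $X$, we solve the linear system (2.3) for $(\chi,\zeta)$ with zero Cauchy data on $s=0$. Its principal parts are $\kappa\Delta\zeta$ and $\nu\Delta^2\chi$. The usual reduction to first order therefore gives
$$\partial_sY=A_1\partial_\tau Y+A_0Y+F,\qquad Y|_{s=0}=0.$$
The coefficients and $F$ are $C^\infty$ in $s$, periodic and holomorphic in $\tau$ in a fixed complex strip, and affine in $\lambda$.

The Cauchy–Kovalevskaya theorem in Ovsyannikov's form ([16], Sect. 17) requires no analyticity in $s$. It gives a unique solution that is $C^\infty$ in $s$, holomorphic in $\tau$ in a narrower strip, and holomorphic in $\lambda$ for $|\lambda|<1$. The solution exists on an interval $|s|<s_0$ independent of $\lambda$. It vanishes for $s\le0$ and for $\lambda=0$, because $F$ does, and we extend it by zero to $D$. The potentials $\sigma,\pi$ exist because $\{s<s_0\}$ deformation retracts onto $\bar D$.

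By (2.4) and uniqueness, the derivative of $\lambda\mapsto\zeta$ at $0$ is $\lambda\mapsto\dot\zeta$. At a point with $s>0$, the $11$-jet of $H$ is arbitrary, and hence so is the $6$-jet of $\dot\zeta$. This surjectivity persists for $\lambda$ in a small ball, uniformly on $E$. □

On the other side of the gap we use harmonic functions. Let $\mathcal H$ be the space of harmonic $h\in H^1(\Omega\setminus\bar D)$ such that $h=0$ on $\Gamma$ and $\partial_nh$ is smooth with zero mean on each component of $\partial D$. By the last condition, $\kappa\nabla^\perp h=\nabla\sigma$ on $\{0<s<s_0\}$ for some $\sigma$. Thus $(0,h,0,0,\sigma,0)$ is an exact configuration there.

**Lemma 2.3.** *For each compact $E\subset\Omega\setminus\bar D$, some finite-dimensional subspace of $\mathcal H$ is ample on $E$.*

*Proof.* By compactness, it suffices to show that the $6$-jets of $\mathcal H$ at a point $x$ include all harmonic polynomials of degree at most $6$. Otherwise there is a polynomial $m(\xi)$, not divisible by $|\xi|^2$, with $m(\partial)h(x)=0$ for all $h\in\mathcal H$.

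Let $O$ be the component of $\Omega\setminus\bar D$ containing $x$. Solve
$$\Delta G=m(-\partial)\delta_x\ \text{ in }O,\qquad G=0\ \text{ on }\partial O\cap\Gamma,\qquad\partial_nG=0\ \text{ on }\partial O\cap\partial D.$$
If $\partial O\cap\Gamma=\emptyset$, then the indicator function of $O$ belongs to $\mathcal H$, so the compatibility condition $m(0)=0$ holds.

Green's formula gives $\int_{\partial O\cap\partial D}G\,\partial_nh=0$ for all $h\in\mathcal H$. The Neumann data of $h$ are arbitrary apart from their means. Hence $G$ is constant on each curve of the nonempty set $\partial O\cap\partial D$. Since $\partial_nG=0$ there, $G$ is constant on $O\setminus\{x\}$. It therefore differs from a constant by a distribution supported at $x$. This forces $|\xi|^2$ to divide $m$, a contradiction. □

Fix $0<s_1<s_2<s_3<s_4<s_0$ and let $U=\{s_1<s<s_4\}$. For a given $\zeta$, we write
$$w=\nabla^\perp\zeta,\qquad W=w\cdot\nabla,\qquad U_*=\{x\in U:\nabla\zeta(x)\ne0\}.$$

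**Lemma 2.4.** *There is a configuration on $\{s<s_0\}$ that satisfies (2.2), has the form $(0,h,0,0,\sigma,0)$ with $h\in\mathcal H$ for $s\ge s_4$, and has the following properties.*

*(i) Its residuals are supported in a compact subset of $U_*$.*

*(ii) On every arc of a level curve of $\zeta$ in $U_*$, the functions $\partial_1\zeta$, $|\nabla\zeta|^4$ and $W|\nabla\zeta|^2$ are linearly independent.*

*Proof.* Combine the families of Lemmas 2.2 and 2.3, with $E=\bar U$, using a cutoff equal to $1$ for $s\le s_2$ and to $0$ for $s\ge s_3$. The resulting family $Z_\lambda$ is ample on $U$. Its residuals are supported in $K_0=\{s_2\le s\le s_3\}$.

The map $(x,\lambda)\mapsto\nabla\zeta_\lambda(x)$ is a submersion. By Sard's theorem, there is $\lambda_0$ such that all critical points of $\zeta_{\lambda_0}$ in $U$ are nondegenerate. Let $x^1,\dots,x^l$ be those in $K_0$, and let $T_i$ be the quadratic Taylor polynomial of $\zeta_{\lambda_0}$ at $x^i$. For any harmonic polynomial $Y_i$ of degree at most $6$, the choice
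$$\zeta=T_i+Y_i,\qquad\psi=-\kappa(\Delta T_i)x_1,\qquad\Psi=\theta=\pi=0$$
defines, with a suitable $\sigma$, an exact configuration $Z_i$.

Let $\rho_i$ be rescaled cutoffs supported in disjoint discs $B_r(x^i)\Subset U$ and equal to $1$ on $B_{r/2}(x^i)$. The family
$$\Big(1-\sum_i\rho_i\Big)Z_\lambda+\sum_i\rho_iZ_i$$
is ample on $U$. Its residuals are supported in the compact set
$$K=\Big(K_0\cup\bigcup_i\bar B_r(x^i)\Big)\setminus\bigcup_iB_{r/2}(x^i).$$
For $\lambda=\lambda_0$ and $Y_i=0$, the gradient of $\zeta$ has changed in $B_r(x^i)$ by $O(|x-x^i|^2)$, uniformly in $r$. Thus $K$ contains no critical point if $r$ is small. Property (i) then holds for all nearby parameters.

We show that (ii) holds for almost all of these parameters. For $\ell\in\mathbb S^2$ put
$$f=\ell_0\partial_1\zeta+\ell_1|\nabla\zeta|^4+\ell_2W|\nabla\zeta|^2.$$
We claim that, at each zero with $\nabla\zeta(x)\neq0$, the map $(f,Wf,\dots,W^4f)$ has surjective derivative with respect to the parameters. Below, $w$ is frozen at $x$. Note that $\nabla(w\cdot\nabla)^{j-1}Y$ takes all values in $\mathbb R^2$ as $Y$ ranges over the homogeneous harmonic polynomials of degree $j$.

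If $\ell_2\ne0$, a variation with leading term $Y$ of degree $j+2$ does not affect $W^if(x)$ for $i<j$. It changes $W^jf(x)$ by $2\ell_2\nabla\zeta\cdot\nabla(w\cdot\nabla)^{j+1}Y$, which can be made nonzero.

If $\ell_2=0$, then $f=F(\nabla\zeta)$ with $F(\xi)=\ell_0\xi_1+\ell_1|\xi|^4$. At a zero $\xi\ne0$ of $F$ we have $\xi\cdot\nabla F=3\ell_1|\xi|^4$, while $\nabla F=\ell_0e_1$ if $\ell_1=0$. Hence $\nabla F(\xi)\ne0$. A variation of degree $j+1$ leaves the earlier components unchanged and changes $W^jf(x)$ by $\nabla F\cdot\nabla(w\cdot\nabla)^jY$. In both cases this triangular structure proves the claim.

There are five equations, while $(x,\ell)$ ranges over a four-dimensional manifold. The zero set therefore has smaller dimension than the parameter space, and its projection onto that space is null. Outside this projection (ii) holds, since $f=0$ on a level arc implies $W^jf=0$ there for all $j$. □

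### 2.3. Correction of the residuals

Fix the configuration of Lemma 2.4. Extend $(\varphi,\zeta,u,\theta,\pi)$ to $\Omega$ by $(0,h,0,0,0)$. Then $\zeta\in C^\infty(\Omega)\cap C^1(\bar\Omega)$ by elliptic regularity, and $\zeta=0$ on $\Gamma\cup\bar D$. *The function $\zeta$ will not be changed again.*

A *flow box* is a relatively compact open subset of $U_*$ with coordinates $(c,t)\in I\times I'$ in which $c=\zeta$ and $W=\partial_t$. Let $R$ be a smooth vector field in a flow box, vanishing for $t$ outside a compact subinterval of $I'$. Its *circulation* is the function $c\mapsto\int R\cdot w\,dt$. If the circulation is zero, then

$$R=\nabla F_1-F_2\nabla\zeta,\qquad F_1=\int^tR\cdot w\,dt,\qquad F_2=\frac{(\nabla F_1-R)\cdot\nabla\zeta}{|\nabla\zeta|^2}.\tag{2.5}$$

Both $F_1$ and $F_2$ vanish for $t$ outside the same subinterval, and they have compact support if $R$ does. The same formula applies on an annulus foliated by closed regular level curves. Consequently, a field with zero circulation can be removed from $R_1$ by changing $(\sigma,\Psi)$, and from $R_2$ by changing $(\pi,\theta)$.

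Put
$$g_0=\partial_1\zeta=e_2\cdot w,\qquad g_1=\nu|\nabla\zeta|^4,\qquad g_2=-W|\nabla\zeta|^2.$$
By Lemma 2.4(ii), the Gram matrix of these functions with respect to any nonnegative bump function of $t$ is invertible for every $c$. Hence there are smooth functions $b_0,b_1,b_2$, with $t$-support in any prescribed subinterval of $I'$, such that
$$\int b_ig_j\,dt=\delta_{ij}\qquad\text{for all }c\in I.\tag{2.6}$$

**Lemma 2.5.** *Given $a=(a_1,a_2)\in C^\infty(I)^2$, add $\chi=a_1(c)b_1+a_2(c)b_2$ to $\psi$ in a flow box. Then $\Psi$ and $\sigma$ can be changed, within the same $t$-subinterval, so that $R_1$ is unchanged. Under this modification, the circulation of $R_2$ and the quantity $\int w\cdot S(\varphi)w\,dt$ change by*
$$a_1'''+\Lambda(c,a,a',a'')\qquad\text{and}\qquad a_2'+m_1(c)a_1+m_2(c)a_2,$$
*respectively. Here $\Lambda,m_1,m_2$ are smooth and $\Lambda(c,0,0,0)=0$. The modification has compact support if $a$ does.*

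*Proof.* The field $\chi e_2$ has zero circulation by (2.6). Write $\chi e_2=\nabla F_1-X\nabla\zeta$ as in (2.5), and add $(F_1,X)$ to $(\sigma,\Psi)$. The function $X$ is linear in $(a,a')$. The increment of $R_2$ is
$$\nu\Delta\nabla^\perp\chi+S(\nabla^\perp\chi)u+S(\varphi+\nabla^\perp\chi)\nabla^\perp X.$$
Third derivatives of $a$ occur only in the term $\nu(a_1'''b_1+a_2'''b_2)|\nabla\zeta|^2w$, whose circulation is $a_1'''$.

Integration by parts in $t$ gives
$$\int w\cdot S(\nabla^\perp\chi)w\,dt=-2\int\nabla^\perp\chi\cdot Ww\,dt.$$
Here $\nabla^\perp\chi=\sum_i(a_i'b_iw+a_i\nabla^\perp b_i)$ and $-2w\cdot Ww=g_2$. The second formula now follows from (2.6). □

On an annulus of closed level curves we may also add a field $f(\zeta)w$ to $u$. The next lemma shows that the two operations together can cancel any circulation.

**Lemma 2.6.** *Let $\mathcal E_0\in C_c^\infty(I)$ and $\mathcal M_0\in C^\infty(I)$, and put*
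$$\mathcal E[a]=\mathcal E_0+a_1'''+\Lambda(c,a,a',a''),\qquad\mathcal M[a]=\mathcal M_0+a_2'+m_1a_1+m_2a_2.$$
*There are $a_1,a_2,f\in C_c^\infty(I)$ such that $\mathcal E[a]+f\mathcal M[a]=0$.*

*Proof.* Choose $c_\pm\in I$ with $\operatorname{supp}\mathcal E_0\subset(c_-,c_+)$. For small $\delta>0$, we first define $a$ to the left of $c_-+\delta$ so that $a=0$ to the left of $c_--\delta$, $\mathcal E[a]=0$, and $\mathcal M[a](c_-)\ne0$.

If $\mathcal M_0(c_-)\ne0$, take $a=0$. Otherwise, let $a_2=\delta^3\rho((c-c_-)/\delta)$ with $\rho\in C_c^\infty(-1,1)$ and $\rho'(0)=1$. Solve $\mathcal E[a]=0$ for $a_1$ with zero data at $c_--\delta$. Since $\|a_2\|_{C^2}=O(\delta)$, the solution exists up to $c_-+\delta$ and is $O(\delta^4)$. Thus $\mathcal M[a](c_-)=\delta^2+O(\delta^3)\neq0$.

Proceed symmetrically at $c_+$ and join the two pieces smoothly. Now $a$ has compact support in $I$, $\mathcal E[a]$ has compact support in $(c_-,c_+)$, and $\mathcal M[a](c_\pm)\ne0$.

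Take $\gamma\in C_c^\infty(c_-,c_+)$ with $\gamma'+m_2\gamma=1$ near the zeros of $\mathcal M[a]$ in $[c_-,c_+]$. Add $\epsilon\gamma$ to $a_2$, where $-\epsilon$ is a small regular value of $\mathcal M[a]$. The zeros in $[c_-,c_+]$ are then simple and finite in number.

At each such zero $c_*$, add to $a_1$ the function
$$-\tfrac16\,\mathcal E[a](c_*)\,(c-c_*)^3\rho_0\big((c-c_*)/\delta'\big),$$
where $\rho_0$ is a cutoff equal to $1$ near $0$. This makes $\mathcal E[a](c_*)=0$. The change of $\mathcal M[a]$ vanishes at $c_*$ and tends to zero in $C^1$ as $\delta'\to0$. For small $\delta'$, the zeros are therefore unchanged and remain simple. Define $f=-\mathcal E[a]/\mathcal M[a]$ on $[c_-,c_+]$ and $f=0$ elsewhere. This function is smooth. □

**Theorem 2.7.** *Assume (H). There exist divergence-free $u,\varphi\in C_c^\infty(\Omega)^2$, $\theta\in C_c^\infty(\Omega)$ and $\zeta\in C^\infty(\Omega)\cap C^1(\bar\Omega)$ that satisfy (2.1) and (2.2), with $\zeta=0$ on $\Gamma$ and $\varphi=0$ on $\omega_{\rm f}$. In particular,*
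$$0\neq\Phi:=(\varphi,\zeta)\in\ker A^\star,\qquad\varphi|_{\omega_{\rm f}}=0,\qquad\zeta|_{\omega_{\rm t}}=0.$$

*Proof.* *Step 1: the first residual.* Split $R_1$ into finitely many fields $R$, each compactly supported in a flow box. For each of them, add $\chi=-(\int R\cdot w\,dt)\,b_0$ to $\psi$. Then $R+\chi e_2$ has zero circulation and can be removed by (2.5). Now $R_1=0$, and $K=\operatorname{supp}R_2$ is still a compact subset of $U_*$.

*Step 2: the second residual near one level.* Let $c_*\in\mathbb R$, which may be a critical value. Cover $K\cap\{\zeta=c_*\}$ by finitely many flow boxes $I\times I'_l$ with a common interval $I\ni c_*$. After shrinking $I$, a partition of unity gives $R_2=\sum_lR^l$ on $\zeta^{-1}(I)$, where $R^l$ has compact $t$-support in the $l$th box. Shrinking $I$ again, choose subintervals $I''_l\Subset I'_l$ so that the boxes $I\times I_l''$ are pairwise disjoint.

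In each smaller box apply Lemma 2.5 with $a_2=0$, taking for $a_1$ a local solution near $c_*$ of
$$a_1'''+\Lambda_l(c,a,a',a'')=-\int R^l\cdot w\,dt.$$
These modifications do not interact. The sum of $R^l$ and the $l$th increment of $R_2$ has zero circulation, so it can be removed by increments of $\theta$ and $\pi$. We obtain $R_2=0$ on $\zeta^{-1}(I_*)$ for some open interval $I_*\ni c_*$.

Multiply the functions $a_1$ and the increments of $\theta,\pi$ by a cutoff function of $c$ supported in $I_*$. The resulting modification has compact support and preserves $R_1=0$. It gives $R_2=0$ on the levels near which the cutoff equals $1$. Its support lies in a compact subset of $U_*$ that is independent of the cutoff.

*Step 3: reduction to regular levels.* By compactness and Sard's theorem, there are nonzero regular values $c_0<\dots<c_n$ of $\zeta$ such that $\zeta(K)\subset(c_0,c_n)$ and each $[c_{i-1},c_i]$ lies in one of the intervals $I_*$. Apply Step 2 with cutoffs supported in $(c_{i-1},c_i)$ and equal to $1$ at distance at least $\delta/2$ from the endpoints. These modifications have disjoint supports. The remaining residual is supported in
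$$K'\cap\bigcup_i\{|\zeta-c_i|\le\delta/2\},$$
where $K'\subset U_*$ is compact and independent of $\delta$.

Recall that $\zeta=0$ on $\Gamma\cup\bar D$. For small $\delta$, the sets $\{|\zeta-c_i|<\delta\}$ therefore consist of finitely many disjoint annuli, relatively compact in $\Omega\setminus\bar D$ and foliated by closed regular level curves. Moreover, each annulus either misses $K'$ or contains a flow box with $I=(c_i-\delta,c_i+\delta)$.

*Step 4: the annuli.* On an annulus of the second kind, put
$$\mathcal E_0=\oint R_2\cdot w\,dt,\qquad\mathcal M_0=\oint w\cdot S(\varphi)w\,dt,$$
and take $a,f$ from Lemma 2.6. Apply Lemma 2.5 with this $a$, and then add $f(\zeta)w$ to $u$ on the annulus. This field is compactly supported, divergence-free and orthogonal to $\nabla\zeta$, so the first equation of (2.1) is preserved. The new circulation of $R_2$ is $\mathcal E[a]+f\mathcal M[a]=0$. Hence (2.5) removes $R_2$ by compactly supported changes of $\theta$ and $\pi$.

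Now (2.1) holds in $\Omega$. All changes were made in a compact subset of $\Omega\setminus\bar D$, and $\varphi$ was changed only in $U$. The remaining assertions follow. □

**Corollary 2.8.** *At the state $(u,\theta)$ of Theorem 2.7, the linearized system $z'+Az=(f,h)$, with square integrable controls $f$ supported in $\omega_{\rm f}$ and $h$ supported in $\omega_{\rm t}$, is neither approximately controllable in $L^2$ in any time nor stabilizable.*

*Proof.* Testing with $\Phi$ shows that $(z(t),\Phi)$ is constant, whatever the controls. □

**Remark 2.9.** Neither disjointness nor the compactness of $\omega_{\rm t}$ can simply be omitted. If $\omega_{\rm f}\cap\omega_{\rm t}$ has interior points, Lemma 2.1 excludes such a pair $\Phi$. Suppose instead that $\omega_{\rm t}$ contains a neighborhood in $\Omega$ of a boundary point with nonhorizontal tangent. Then $\zeta=0$ gives $\varphi_2=0$ and $\partial_1\varphi_1=0$ there. The boundary condition yields $\varphi=0$ near that point, and again $\Phi=0$. This is the mechanism used in [7, 12].

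## 3. Nondegeneracy of the singular state

For $z=(v,\eta)$, let $\mathcal N(z)=(\operatorname{div}(v\otimes v),\operatorname{div}(\eta v))$ be the quadratic part of (1.2). Define
$$Q(z)=\langle\mathcal N(z),\Phi\rangle=-\int_\Omega\big((v\cdot\nabla)\varphi\cdot v+\eta\,v\cdot\nabla\zeta\big)\,dx.$$
This form is bounded on $L^2$. We write $Q(\cdot,\cdot)$ for its symmetric bilinear form.

Fix a disc $B\Subset D$, contained in $\omega_{\rm t}$ if that set has interior points. Replacing $\theta$ by $\theta+b$, with $b\in C_c^\infty(B)$, changes $A$ into $A+E_b$, where
$$E_b(v,\eta)=(0,v\cdot\nabla b).$$
Since $\zeta=0$ in $B$, the conclusions of Theorem 2.7 are preserved. Among these temperatures, choose one for which the kernel has minimal dimension, and call it $\theta$ again.

By upper semicontinuity and minimality, $\dim\ker(A+tE_b)$ is constant for small $t$. This kernel therefore equals the kernel of $\Pi(A+tE_b)$, where $\Pi$ is a projection onto the range of $A$. The latter is a graph over $\ker A$ that depends analytically on $t$. Hence each $k=(v,\eta)\in\ker A$ lies on a curve
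$$k(t)=k+t\dot k+t^2\ddot k+O(t^3)\in\ker(A+tE_b),$$
where $\dot k=(\dot v,\dot\eta)$ is $L^2$-orthogonal to $\ker A$ and
$$A\dot k=-E_bk,\qquad A\ddot k=-E_b\dot k.\tag{3.1}$$

Fix $k\ne0$. Then *$v$ does not vanish identically on any disc in $B$*. Indeed, on such a disc the linearized equations and (2.2) would give $\partial_1\eta=0$ and $-\kappa\partial_2^2\eta+x_1\partial_2\eta=0$. Thus $\eta$ would equal a constant $\eta_0$ there. Lemma 2.1, applied to $(v,\eta-\eta_0)$, and the boundary conditions would then give $k=0$.

**Lemma 3.1.** *Let $a\in C_c^\infty(B)$, $|\xi|=1$ and $b=-N^{-1}a\sin(N\xi\cdot x)$. Put*
$$F_0=(v\cdot\xi)a,\qquad F=F_0-iN^{-1}v\cdot\nabla a,\qquad\gamma=\nu^{-1}+\kappa^{-1}.$$
*As $N\to\infty$, we have $\dot k=(\nabla^\perp\chi,\eta_N)+O(N^{-10})$ in $\mathcal X$. Here $\chi$ and $\eta_N$ are supported in $\operatorname{supp}a$, $\chi=\operatorname{Re}(Ge^{iN\xi\cdot x})$, and, in every $C^j$-norm,*
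$$\nu\kappa G=-i\xi_1N^{-5}F+N^{-6}\big((6\xi_1\xi-e_1)\cdot\nabla F-\gamma\xi_1(u\cdot\xi)F\big)+O(N^{-7}).\tag{3.2}$$
*Moreover,*
$$Q(\dot k)=\frac{\xi_1^3\xi_2}{2\nu^2\kappa^2}N^{-8}\int_BF_0^2\,dx+O(N^{-9}).\tag{3.3}$$

*Proof.* We have $-v\cdot\nabla b=\operatorname{Re}(Fe^{iN\xi\cdot x})$, and $\operatorname{curl}u$ is constant in $B$. After taking the curl of its momentum component, the first equation of (3.1) becomes
$$(-\nu\Delta+u\cdot\nabla)\Delta\chi=\partial_1\eta_N,\qquad(-\kappa\Delta+u\cdot\nabla)\eta_N+\nabla^\perp\chi\cdot\nabla\theta=\operatorname{Re}(Fe^{iN\xi\cdot x}).$$
On amplitudes, $\nabla$ acts as $iN\xi+\nabla$. Hence this system can be solved recursively in powers of $N^{-1}$, with amplitudes supported in $\operatorname{supp}a$. The amplitude $G_1$ of $\eta_N$ and the amplitude $G$ satisfy
$$G_1=\frac1{\kappa N^2}\Big(1+\frac iN\Big(2\xi\cdot\nabla-\frac{u\cdot\xi}\kappa\Big)\Big)F+O(N^{-4}),$$
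$$G=-\frac1{\nu N^4}\Big(1+\frac iN\Big(4\xi\cdot\nabla-\frac{u\cdot\xi}\nu\Big)\Big)(iN\xi_1+\partial_1)G_1+O(N^{-7}).$$
This gives (3.2).

Truncate the expansions so that both equations hold up to $O(N^{-10})$. Divergence-free test fields have stream functions in $B$. Therefore $z_N=(\nabla^\perp\chi,\eta_N)$ satisfies $A(z_N-\dot k)=O(N^{-10})$ in $\mathcal X'$. The projection of $z_N$ onto $\ker A$ decays faster than any power of $N$, since kernel elements are smooth in $B$. As $A$ has closed range, $z_N-\dot k=O(N^{-10})$. Finally, (2.2) gives $Q(z_N)=\int\partial_1\chi\,\partial_2\chi\,dx$, and (3.3) follows. □

**Lemma 3.2.** *Let $\tilde\zeta\in C^\infty(B)$ and $\lambda\in\mathbb R$. Suppose that, for all $b\in C_c^\infty(B)$,*
$$\int_B\tilde\zeta\,v\cdot\nabla b\,dx=0,\qquad\int_B\tilde\zeta\,\dot v\cdot\nabla b\,dx=\lambda Q(\dot k).\tag{3.4}$$
*Then $\tilde\zeta$ is constant and $\lambda=0$.*

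*Proof.* The first identity says that $v\cdot\nabla\tilde\zeta=0$. If $\tilde\zeta$ is not constant, there is a disc $B'\subset B$ on which neither $v$ nor $\nabla\tilde\zeta$ has a zero. On this disc, $\nabla^\perp\tilde\zeta=\varrho v$ for a smooth function $\varrho$ without zeros.

Use Lemma 3.1 with $a\in C_c^\infty(B')$. Integration by parts gives
$$\int\tilde\zeta\,\nabla^\perp\chi\cdot\nabla b\,dx=-\int\varrho\chi\,v\cdot\nabla b\,dx=\frac12\operatorname{Re}\int\varrho\,G\bar F\,dx+O(N^{-10}).$$
The first term of (3.2) does not contribute to the real part. After another integration by parts, the second integral in (3.4) equals
$$-\frac{N^{-6}}{4\nu\kappa}\int\big((6\xi_1\xi-e_1)\cdot\nabla\varrho+2\gamma\xi_1(u\cdot\xi)\varrho\big)F_0^2\,dx+O(N^{-7}).$$
Since $Q(\dot k)=O(N^{-8})$ and $a$ is arbitrary, we obtain
$$(6\xi_1\xi-e_1)\cdot\nabla\varrho+2\gamma\xi_1(u\cdot\xi)\varrho=0$$
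wherever $v\cdot\xi\ne0$. By continuity, this holds in $B'$ for every unit vector $\xi$.

The choice $\xi=e_2$ gives $\partial_1\varrho=0$. The choice $\xi=e_1$ then gives $u_1\varrho=0$, which contradicts $u_1=1$. Thus $\tilde\zeta$ is constant, and the second integral in (3.4) vanishes because $\operatorname{div}\dot v=0$. By (3.3), $Q(\dot k)\ne0$ for some $b$, so $\lambda=0$. □

**Theorem 3.3.** *Assume (H). The state in Theorem 2.7 can be chosen so that, after possibly replacing $\Phi$ by $-\Phi$,*
$$\ker A=\mathbb Rk,\qquad\ker A^\star=\mathbb R\Phi,\qquad Q(k)>0.$$
*If $\omega_{\rm t}$ has interior points, there are also $z_0\in\mathcal X$ and a smooth $h_0$ supported in $\omega_{\rm t}$ such that $Az_0=(0,h_0)$ and $Q(z_0)<0$.*

*Proof.* Let $\tilde\Phi=(\tilde\varphi,\tilde\zeta)\in\ker A^\star$. Testing (3.1) with $\tilde\Phi$ gives (3.4) with $\lambda=0$. Hence $\tilde\zeta$ equals a constant $c_3$ in $B$.

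By (2.1), $\tilde\varphi=(m(x_2),0)$ in $B$ for some function $m$. The curl of the momentum equation gives $\nu m'''+x_1m''=0$, and thus $m=c_1x_2+c_2$. The constant pair $(c_2e_1,c_3)$ solves (2.1) in $\Omega$. Lemma 2.1 therefore gives
$$\tilde\Phi=c_1\Phi+(c_2e_1,c_3)\quad\text{in }\Omega.$$
The boundary conditions force $c_2=c_3=0$. Both kernels are thus one-dimensional.

Suppose that $Q(k(t))=0$ for every $b$ and all small $t$. Then $Q(k,\cdot)$ annihilates $\ker A$, so
$$Q(k,\cdot)=\langle A\,\cdot\,,(\tilde\varphi,\tilde\zeta)\rangle$$
for some $(\tilde\varphi,\tilde\zeta)\in\mathcal X$. This pair is smooth in $\Omega$ by elliptic regularity. The coefficients of $t$ and $t^2$ in $Q(k(t))$ give
$$Q(k,\dot k)=0,\qquad Q(\dot k)+2Q(k,\ddot k)=0.$$
By (3.1), these identities are (3.4) with $\lambda=1/2$. This contradicts Lemma 3.2.

We may therefore replace $\theta$ by some $\theta+tb$ for which the kernel is still one-dimensional and $Q(k)\ne0$. The dimension is still minimal, so Lemma 3.1 applies at the new state. By (3.3), $Q(\dot k)$ takes both signs, while $A\dot k=(0,-v\cdot\nabla b)$ is supported in $B$. Choose the sign of $\Phi$ so that $Q(k)>0$, and take for $z_0$ a suitable $\dot k$. □

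## 4. Analysis of the optimal control problem

The conclusions of Theorem 3.3 and the vanishing properties of $\Phi$ are invariant under the normalization of $g$, so we return to the original variables. Let $\bar y=(\bar u,\bar\theta)$ be the state of that theorem, and normalize $\|k\|=1$. For $\varepsilon\ge0$, denote by $(\mathrm P_\varepsilon)$ the problem (1.1)–(1.2) with the smooth compactly supported sources

$$f_d=-\nu\Delta\bar u+(\bar u\cdot\nabla)\bar u-\bar\theta g-\varepsilon\varphi,\qquad h_d=-\kappa\Delta\bar\theta+\bar u\cdot\nabla\bar\theta.$$

The pair $(\bar y,0)$ is feasible for $(\mathrm P_0)$. We write $\|\mathbf q\|_M$ for the sum of the norms of $\mu$ and $\vartheta$. The next lemma shows that nearby states are bounded linearly by their controls, although $A$ is singular.

**Lemma 4.1.** *There are $\delta_0,C_0>0$ such that every feasible pair $(y,\mathbf q)$ of $(\mathrm P_\varepsilon)$ with $\|y-\bar y\|\le\delta_0$ and $\sqrt\varepsilon\le\delta_0$ satisfies*
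$$\|y-\bar y\|+\sqrt\varepsilon\le C_0\|\mathbf q\|_M.$$

*Proof.* Let $\mathcal Y=V^{4/3}\times W_0^{1,4/3}(\Omega)$ and $\mathcal Z=(V^4\times W_0^{1,4}(\Omega))'$. The space $\mathcal Y$ embeds continuously in $L^4$ and compactly in $L^2$. The difference $z=y-\bar y\in\mathcal Y$ satisfies
$$Az+\mathcal N(z)=\mathbf q-\varepsilon(\varphi,0)\quad\text{in }\mathcal Z.\tag{4.1}$$

The Stokes and Laplace operators define an isomorphism $\mathcal Y\to\mathcal Z$, see [11] or Theorems 2.5 and 2.6 of [15]. The other terms of $A$ are bounded from $L^2$ to $H^{-1}$. Thus $A:\mathcal Y\to\mathcal Z$ is Fredholm, and its kernel is again $\mathbb Rk$. Writing $z=\lambda k+r$ with $(r,k)=0$, we get
$$\|z\|_{L^4}\le C(\|Az\|_{\mathcal Z}+\|z\|),\qquad\|r\|\le C\|Az\|_{\mathcal Z}.$$
Also, $\|\mathcal N(z)\|_{\mathcal Z}\le C\|z\|\|z\|_{L^4}$ by Hölder's inequality, and $\|\mathbf q\|_{\mathcal Z}\le C\|\mathbf q\|_M$. For small $\delta_0$, equation (4.1) therefore yields
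$$\|r\|\le C\|Az\|_{\mathcal Z}\le C\big(\|\mathbf q\|_M+\varepsilon+\|z\|^2\big).\tag{4.2}$$

Now test (4.1) with $\Phi$. Both $\langle Az,\Phi\rangle$ and $\langle\mathbf q,\Phi\rangle$ vanish, so
$$-\varepsilon\|\varphi\|^2=Q(z)\ge\tfrac12Q(k)\lambda^2-C\|r\|^2.$$
It follows that $\|z\|+\sqrt\varepsilon\le C\|r\|$. Insert (4.2) and decrease $\delta_0$ to absorb $\varepsilon+\|z\|^2$. □

**Theorem 4.2.** *Assume (H) and let $\nu,\kappa,\alpha,\beta>0$. There are $\delta,c>0$ such that, if $\|y_d-\bar y\|<\delta$ and $0\le\varepsilon\le\delta_0^2$, every feasible pair of $(\mathrm P_\varepsilon)$ satisfies*
$$J(y,\mathbf q)\ge J(\bar y,0)+c\big(\|y-\bar y\|+\|\mathbf q\|_M+\sqrt\varepsilon\big).\tag{4.3}$$
*In particular, $(\bar y,0)$ is the unique global solution of $(\mathrm P_0)$. If in addition $(\bar y-y_d,k)\ne0$, then the adjoint equation (1.3) has no solution in $\mathcal X$, and hence none in $V^{p'}\times W_0^{1,q'}(\Omega)$.*

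*Proof.* Let $m=\min\{\alpha,\beta\}$ and $\delta=\min\{\delta_0/4,m/(2C_0)\}$. With $z=y-\bar y$, we have
$$J(y,\mathbf q)-J(\bar y,0)\ge-\delta\|z\|+\tfrac12\|z\|^2+m\|\mathbf q\|_M.$$
If $\|z\|\le\delta_0$, the right-hand side is at least $\frac m2\|\mathbf q\|_M$ by Lemma 4.1. A second use of that lemma gives (4.3). If $\|z\|>\delta_0$, the right-hand side is at least $\frac{\delta_0}4\|z\|+m\|\mathbf q\|_M$. Then (4.3) follows from $\sqrt\varepsilon\le\|z\|$.

Finally, a solution of (1.3) would give $(\bar y-y_d,k)=\langle Ak,\bar\Phi\rangle=0$. □

The desired states without an adjoint state form an open dense subset of the ball, and they include smooth compactly supported ones. For these targets the solution is *abnormal*: any multiplier rule of the form $A^\star\bar\Phi=\lambda_0(\bar y-y_d)$ forces $\lambda_0=0$. In particular, the global solution is not among the solutions of the optimality system that is discretized in Section 5 of [15].

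Let $j(\varepsilon)$ be the optimal value of $(\mathrm P_\varepsilon)$. At a regular optimal state, the implicit function theorem would give $j(\varepsilon)\le j(0)+C\varepsilon$. We close by determining the exact rate in our example.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $\|y_d-\bar y\|<\delta$ and suppose that $\omega_{\rm t}$ has interior points. There are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$c\sqrt\varepsilon\le j(\varepsilon)-j(0)\le C\sqrt\varepsilon.$$
*Moreover, every globally optimal control $\mathbf q_\varepsilon$ of $(\mathrm P_\varepsilon)$ satisfies $c\sqrt\varepsilon\le\|\mathbf q_\varepsilon\|_M\le C\sqrt\varepsilon$.*

*Proof.* The lower bound for $j$ follows from (4.3). For the upper bound, take $z_0,h_0$ from Theorem 3.3 and seek a solution of (4.1) with
$$z=tz_0+t^2r,\qquad\mathbf q=(0,th_0),\qquad\varepsilon=t^2e.$$
It suffices to solve
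$$Ar+e(\varphi,0)+\mathcal N(z_0+tr)=0.$$
The map $(r,e)\mapsto Ar+e(\varphi,0)$ is an isomorphism from $\{r\in\mathcal X:(r,k)=0\}\times\mathbb R$ onto $\mathcal X'$, because $\langle(\varphi,0),\Phi\rangle=\|\varphi\|^2\ne0$. The implicit function theorem gives a smooth solution $(r(t),e(t))$ near $t=0$. Testing with $\Phi$ shows that
$$e(0)=-Q(z_0)/\|\varphi\|^2>0.$$
Hence every small $\varepsilon>0$ equals $t^2e(t)$ for some $t=O(\sqrt\varepsilon)$. The corresponding feasible pair has cost $j(0)+O(\sqrt\varepsilon)$.

For a global solution $(y_\varepsilon,\mathbf q_\varepsilon)$, this bound and (4.3) give $\|y_\varepsilon-\bar y\|+\|\mathbf q_\varepsilon\|_M\le C\sqrt\varepsilon$. Lemma 4.1 then applies and yields $\|\mathbf q_\varepsilon\|_M\ge\sqrt\varepsilon/C_0$. □

## References

[1] F. Abergel and E. Casas, Some optimal control problems of multistate equations appearing in fluid mechanics. *RAIRO Modél. Math. Anal. Numér.* **27** (1993) 223–247.

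[2] N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* **36** (1957) 235–249.

[3] N. Carreño, Local controllability of the $N$-dimensional Boussinesq system with $N-1$ scalar controls in an arbitrary control domain. *Math. Control Relat. Fields* **2** (2012) 361–382.

[4] E. Casas and K. Kunisch, Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls. *SIAM J. Control Optim.* **57** (2019) 1328–1354.

[5] J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components. *Invent. Math.* **198** (2014) 833–880.

[6] M. Duprez and P. Lissy, Positive and negative results on the internal controllability of parabolic equations coupled by zero- and first-order terms. *J. Evol. Equ.* **18** (2018) 659–680.

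[7] E. Fernández-Cara, S. Guerrero, O.Yu. Imanuvilov and J.-P. Puel, Some controllability results for the $N$-dimensional Navier–Stokes and Boussinesq systems with $N-1$ scalar controls. *SIAM J. Control Optim.* **45** (2006) 146–173.

[8] M. Gromov, Partial Differential Relations. Springer, Berlin (1986).

[9] D. Henry, Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations. Cambridge University Press (2005).

[10] V. Hernández-Santamaría, A Lebeau–Robbiano approach to the controllability of the Boussinesq system with a reduced number of controls. arXiv:2608.12815 (2026).

[11] H. Kim, Existence and regularity of very weak solutions of the stationary Navier–Stokes equations. *Arch. Ration. Mech. Anal.* **193** (2009) 117–152.

[12] I. Lasiecka, B. Priyasad and R. Triggiani, Finite dimensional boundary uniform stabilization of the Boussinesq system in Besov spaces by critical use of Carleman estimate-based inverse theory. arXiv:2202.03262 (2022).

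[13] K. Le Balc'h, Approximate controllability of the linearized Boussinesq system in a two dimensional channel. arXiv:1912.12245 (2019).

[14] V. Nersesyan and M. Rissel, Global controllability of Boussinesq flows by using only a temperature control. arXiv:2404.09903 (2024).

[15] G. Peralta, Optimal Borel measure controls for the two-dimensional stationary Boussinesq system. *ESAIM: COCV* **28** (2022) 22.

[16] F. Treves, Basic Linear Partial Differential Equations. Academic Press, New York (1975).

[17] R. Triggiani and X. Wan, Unique continuation properties of over-determined static Boussinesq problems with application to uniform stabilization of dynamic Boussinesq systems. *Appl. Math. Optim.* **84** (2021) 2099–2146.
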